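# The Optimal Order of Gradient Flow Approximations in Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*— Neshaei Moghaddam and Gharesifard showed that, when a Lie bracket equation is solvable, a change of coordinates brings continuous-time temporal difference (TD) learning within $O(h^2)$ of the gradient flow of its reversible part, where $h$ measures irreversibility. We determine the best worst-case order of such approximations, for smooth approximators whose gradient flow is Morse–Smale on a compact sublevel set. The answer depends on the largest ratio $\kappa$ of two Hessian eigenvalues of equal sign at a critical point. If the bracket equation has a smooth solution, transformations of $C^1$ size $O(h)$ reach every order below $2+1/(\kappa-1)$. Without that hypothesis, transformations of small fixed size reach every order below $\kappa/(\kappa-1)$. For every irreversible chain and every $\kappa>1$, we construct approximators on which these exponents cannot be exceeded. For the second exponent, a quadratic approximator with two parameters suffices. In the same setting, the bracket equation always has Hölder solutions of every exponent below $1/\kappa$, and this threshold is sharp.**

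## I. Introduction

We study how close nonlinear TD(0) can be brought to a gradient flow by changing coordinates. Consider a Markov Reward Process (MRP) on $n$ states, with irreducible aperiodic transition matrix $P$, stationary distribution $\mu$, discount factor $\gamma\in(0,1)$, and value function $V^*$. Let $D_\mu=\operatorname{diag}(\mu)$ and write

$$D_\mu(I-\gamma P)=S+\Omega,$$

where $S$ is symmetric positive definite and $\Omega$ is skew-symmetric. We have $\Omega\mathbf 1=0$, and $\Omega=0$ exactly when the chain is reversible. Mixing $P$ and its time reversal with weights $(1\pm h)/2$ replaces $\Omega$ by $h\Omega$. As in [9], we keep $V^*$ fixed while $h$ varies.

For a smooth approximator $V:\mathbb R^m\to\mathbb R^n$, the expected TD(0) dynamics is

$$\dot\theta=X_h(\theta):=-\mathscr S(\theta)+h\mathscr A(\theta),\tag{1}$$

where

$$\mathscr S=\nabla\mathcal E,\qquad \mathcal E=\tfrac12\|V-V^*\|_S^2,\qquad \mathscr A=-\nabla V^\top\Omega(V-V^*).$$

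This dynamics converges for linear approximators but can diverge for nonlinear ones [14], [3]. It is a gradient flow when $h=0$ [10]. Building on Krener's linearization method [5], Neshaei Moghaddam and Gharesifard [9] observed that if

$$[\mathscr S,\widetilde{\mathbf T}]:=(D\widetilde{\mathbf T})\mathscr S-(D\mathscr S)\widetilde{\mathbf T}=\mathscr A,\tag{2}$$

then $z=\theta+h\widetilde{\mathbf T}(\theta)$ satisfies $\dot z=-\mathscr S(z)+O(h^2)$. They also argued that (2) is not generically solvable. This leaves two questions: whether the exponent $2$ can be improved when (2) is solvable, and what can be achieved when it is not. We answer both for Morse–Smale gradient flows, with lower bounds and with upper bounds that match them up to an arbitrarily small loss in the exponent.

The closest work outside reinforcement learning concerns structural stability. Morse–Smale systems are structurally stable [11], and An [1] proved that $C^2$ Axiom A diffeomorphisms with strong transversality are Hölder conjugate to their small perturbations. Such conjugacies need not be differentiable, so they cannot serve as the transformations of [9]. Our upper bound adapts Robbin's method [12] to reach the sharp Hölder threshold, and then smooths the conjugacy.

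Our lower bound compares the isostable coordinates [8], [6] at the two ends of a trajectory. Comparisons of this kind give classical invariants of smooth conjugacy [2], and forward and backward isochrons are compared in [7]. The new step is to bound how much an *approximate* conjugacy can change such an invariant.

## II. TD(0) and Optimal Transformations

Fix a compact set $K\subset\mathbb R^m$. For a $C^1$ map $\psi=\mathrm{id}+\mathbf T$, define the residual

$$\operatorname{res}_h(\psi)=\sup_{\theta\in K}\big|D\psi(\theta)X_h(\theta)-X_0(\psi(\theta))\big|.$$

This is the size of $\dot z+\mathscr S(z)$ for $z=\psi(\theta)$, which is the quantity entering the stability estimates of [9]. Let $\|\mathbf T\|_{C^1}=\sup_{\mathbb R^m}|\mathbf T|+\sup_{\mathbb R^m}\|D\mathbf T\|$, and set

$$\Delta(h,\ell)=\inf\{\operatorname{res}_h(\mathrm{id}+\mathbf T):\ \|\mathbf T\|_{C^1}\le\ell\}.$$

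The transformation may depend on $h$ in any way. For $\ell<1$ it is a diffeomorphism.

*Assumption 2.1:* The set $K$ lies in the interior of a compact connected component $\mathcal D$ of a regular sublevel set of $\mathcal E$. The critical points in $\mathcal D$ are nondegenerate, and their stable and unstable manifolds under $X_0$ intersect transversally.

This is the Morse–Smale condition, the standard genericity assumption on gradient flows [13]. We let $\kappa\ge1$ be the largest ratio of two eigenvalues of $\nabla^2\mathcal E(p)$ of equal sign, over all critical points $p\in\mathcal D$. We say that the *bracket condition* holds if (2) has a smooth solution on a neighborhood of $\mathcal D$. Throughout, $c$ and $C$ denote positive constants independent of $h$, $\ell$ and $\mathbf T$.

*Theorem 2.2 (Lower bound):* Fix an irreversible MRP, $m\ge2$, $\kappa>1$ and $k\in\{1,2\}$, and let $K=[-2,2]^m$. There are a smooth approximator satisfying Assumption 2.1 with ratio $\kappa$, and constants $c,\ell_0>0$, such that

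$$\Delta(h,\ell)\ge c\,h^k\Big(\frac{h^k}{\ell}\Big)^{1/(\kappa-1)}\qquad\text{for }0<h\le\ell\le\ell_0.\tag{3}$$

For $k=2$, the approximator satisfies the bracket condition. For $k=1$ and $m=2$, it is quadratic.

*Theorem 2.3 (Upper bound):* Suppose that Assumption 2.1 holds. Let $k=1$, or let $k=2$ if the bracket condition holds. For every $0<q<1/(\kappa-1)$, where $1/0=\infty$, there is $C$ such that

$$\Delta(h,\ell)\le C\,h^k\Big(\frac{h^k}{\ell}\Big)^{q}\qquad\text{for }0<Ch\le\ell\le\tfrac12 .$$

For a given $\kappa>1$, the supremum of the orders in $h$ that can be guaranteed under Assumption 2.1 is therefore as follows.

| | $\ell=O(h)$ | $\ell$ small and fixed |
|---|---|---|
| Bracket condition assumed | $2+\dfrac1{\kappa-1}$ | $\dfrac{2\kappa}{\kappa-1}$ |
| Bracket condition not assumed | $1$ | $\dfrac{\kappa}{\kappa-1}$ |

Thus the exponent $2$ of [9] can be improved for each Morse–Smale approximator satisfying the bracket condition, but no larger exponent holds for all of them. Without the bracket condition, order two is still attainable when $\kappa<2$, and can be impossible when $\kappa>2$. For $V(\theta)=S^{-1/2}\theta$, which is given in [9] as a case where the condition fails, we have $\kappa=1$, and every order is attainable with fixed $\ell$.

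## III. Lower Bounds

### A. Transit Times

Let $X_h$ be any smooth family of planar vector fields, with flow $\phi^h_t$, and write $\phi_t=\phi_t^0$. Suppose that $X_0$ has a sink $p^+$ with eigenvalues $-\lambda^+,-\Lambda^+$ and a source $p^-$ with eigenvalues $\lambda^-,\Lambda^-$, where $0<\lambda^\pm<\Lambda^\pm$. Put

$$\kappa_*=\min\{\Lambda^+/\lambda^+,\ \Lambda^-/\lambda^-\}.$$

A subscript $h$ denotes the continuation of these objects. Let $\nu_h^\pm$ be smoothly chosen unit left eigenvectors for the slow eigenvalues $\mp\lambda_h^\pm$, and define

$$\Phi_h^\pm(\theta)=\lim_{t\to\infty}e^{\lambda_h^\pm t}\,(\nu_h^\pm)^\top\big(\phi^h_{\pm t}(\theta)-p_h^\pm\big).\tag{4}$$

By Lemma A.1 in the Appendix, these functions are smooth in $(\theta,h)$.

Let $W$ be the open set of points whose $X_0$-orbit runs from $p^-$ to $p^+$ and at which $\Phi_0^\pm>0$. On compact subsets of $W$, for small $h$, set

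$$\sigma_h^\pm=\mp\frac{1}{\lambda_h^\pm}\log\Phi_h^\pm,\qquad \tau_h=\sigma_h^--\sigma_h^+ .$$

Both $\sigma_h^\pm$ increase at unit rate along $X_h$. Hence $\tau_h$ is constant on orbits, and equals the time taken to travel from $\{\Phi_h^-=1\}$ to $\{\Phi_h^+=1\}$.

The next result shows that a transformation with small residual nearly preserves differences of transit times. We write $\operatorname{osc}_B=\max_B-\min_B$.

*Proposition 3.1:* Let $B\subset W$ be compact, and suppose that $p^\pm$ and the $X_0$-orbits through $B$ lie in the interior of $K$. There are $C,\ell_0>0$ with the following property. If $0<h\le\ell\le\ell_0$, $\|\psi-\mathrm{id}\|_{C^1}\le\ell$, and $\operatorname{res}_h(\psi)\le\delta$ with $e^{-1/h}\le\delta\le\ell$, then

$$\operatorname{osc}_B(\tau_0\circ\psi-\tau_h)\le C\,\ell^{1/\kappa_*}\delta^{1-1/\kappa_*}.\tag{5}$$

*Proof:* We bound the oscillation of $\sigma_0^+\circ\psi-\sigma_h^+$, dropping the superscript. Reversing time gives the same bound for $\sigma^-$, and the two bounds give (5).

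Choose a compact neighborhood $\mathcal N$ of the closure of the forward $X_0$-orbit of $B$, contained in the basin of $p$ and in the interior of $K$. For small $\ell_0$, the forward $X_h$-orbit of $B$ stays in $\mathcal N$, and $\psi(\mathcal N)$ stays in a fixed compact subset of the basin.

Let $g=\Phi_0\circ\psi$. Since $D\Phi_0\,X_0=-\lambda\Phi_0$, the residual bound gives $Dg\,X_h=-\lambda g+O(\delta)$ on $\mathcal N$. Therefore

$$|g(\phi_t^h\theta)-e^{-\lambda t}g(\theta)|\le C\delta\qquad(\theta\in B,\ t\ge0).\tag{6}$$

Moreover, $g-\Phi_h$ has $C^1$ norm at most $C(\ell+h)$ on a fixed neighborhood of $\mathcal N$. It is thus $C\ell$-Lipschitz on $\mathcal N$.

Take $\theta,\theta'\in B$, ordered so that $a=\sigma_h(\theta')-\sigma_h(\theta)\ge0$. The function $\Phi_h$ takes the same value at $\phi^h_{t+a}\theta$ and $\phi^h_t\theta'$. By Lemma A.1(ii), these points are within $Ce^{-\Lambda_ht}$ of each other. Their $g$-values consequently differ by at most $C\ell e^{-\Lambda_ht}$. With (6), this gives

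$$|e^{-\lambda a}g(\theta)-g(\theta')|\le Ce^{\lambda t}\big(\ell e^{-\Lambda_ht}+\delta\big).$$

Choose $t=\Lambda^{-1}\log(\ell/\delta)$. Then $0\le t\le1/(\Lambda h)$, so $|\Lambda_h-\Lambda|t\le C$. The right-hand side is at most

$$C\delta(\ell/\delta)^{\lambda/\Lambda}\le C\delta(\ell/\delta)^{1/\kappa_*}.$$

Finally, $a$ is bounded and $g$ is bounded below by a positive constant on $B$. Taking logarithms gives the same bound for $|\sigma_0(\psi\theta')-\sigma_0(\psi\theta)-a|$. ■

### B. Two Examples

Let $e_3=\mathbf 1/\|\mathbf 1\|_S$. Since $\Omega e_3=0$ and $\Omega\ne0$, we can choose $e_1,e_2$ so that $e_1,e_2,e_3$ are $S$-orthonormal and $\omega:=e_1^\top\Omega e_2>0$. For $V=V^*+v_1e_1+v_2e_2+v_3e_3$, we have

$$\mathcal E=\tfrac12(v_1^2+v_2^2+v_3^2),\qquad \mathscr A=\omega(v_1\nabla v_2-v_2\nabla v_1).\tag{7}$$

In both examples $\theta=(x,y)$, and up to an additive constant the loss is

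$$\mathcal E_0=\tfrac14(x^2-1)^2+\tfrac\kappa4(y^2-1)^2 .$$

Its gradient flow is

$$\dot x=x(1-x^2),\qquad \dot y=\kappa y(1-y^2).\tag{8}$$

The loss is coercive, and (8) is a product of one-dimensional flows with hyperbolic equilibria, so Assumption 2.1 holds. The Hessian eigenvalues are $(2,2\kappa)$ at the four minima and $(-1,-\kappa)$ at the origin. At the four saddles they have opposite signs. The ratio is therefore $\kappa$.

Take $p^-=(0,0)$, $p^+=(1,1)$ and $\nu_0^\pm=(\mp1,0)$. Then $W=(0,1)^2$ and $\kappa_*=\kappa$. The function

$$\zeta(x)=\log\frac{x}{\sqrt{1-x^2}}$$

increases at unit rate along (8). From (4) we get $\Phi_0^-=e^{\zeta(x)}$ and $\Phi_0^+=\frac12e^{-2\zeta(x)}$. Both $\sigma_0^\pm$ thus equal $\zeta(x)$ up to constants, and *$\tau_0$ is constant on $W$*.

The first variation of $\tau_h$ is a Melnikov-type integral. On $\tau$, $\sigma^\pm$ and $\Phi^\pm$, a dot denotes $\partial_h|_{h=0}$.

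*Lemma 3.2:* Let $X_h=X_0+hY$, with $X_0$ given by (8) and $Y$ smooth, and put $J=Y_1/(x(1-x^2))$. If $\theta,\theta'\in W$ have the same first coordinate, then

$$\dot\tau(\theta)-\dot\tau(\theta')=-\int_{-\infty}^{\infty}\big(J(\phi_t\theta)-J(\phi_t\theta')\big)\,dt .$$

*Proof:* Differentiating $D\sigma_h^\pm\,X_h=1$ in $h$ gives $D\dot\sigma^\pm\,X_0=-J$. Hence both functions

$$d^\pm(t)=\dot\sigma^\pm(\phi_t\theta)-\dot\sigma^\pm(\phi_t\theta')$$

have derivative $J(\phi_t\theta')-J(\phi_t\theta)$. The two trajectories share the values of $\Phi_0^\pm$, so

$$d^\pm(t)=\mp\frac{\dot\Phi^\pm(\phi_t\theta)-\dot\Phi^\pm(\phi_t\theta')}{\lambda^\pm\,\Phi_0^\pm(\phi_t\theta)} .$$

By Lemma A.1, this is $O(e^{-(\Lambda^\pm-\lambda^\pm)|t|})$ as $t\to\pm\infty$. Integrating from $\pm\infty$ to $0$ gives the stated formula for $d^-(0)-d^+(0)$. ■

*Example 3.3 (A quadratic approximator):* Let

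$$v_1=\frac{x^2-1}{\sqrt2},\qquad v_2=\sqrt{\frac\kappa2}\,(y^2-1),\qquad v_3=0.$$

Then $\mathcal E=\mathcal E_0$ and $\mathscr A=\omega\sqrt\kappa\,\big(x(1-y^2),\,-y(1-x^2)\big)$. For $\theta=(x,y)$ and $\theta'=(x,y')$ in $W$ with $y>y'$, Lemma 3.2 gives

$$\dot\tau(\theta)-\dot\tau(\theta')=\omega\sqrt\kappa\int_{-\infty}^\infty\frac{y(t)^2-y'(t)^2}{1-x(t)^2}\,dt>0,\tag{9}$$

where $x(t),y(t),y'(t)$ are the corresponding solutions of (8). For $B=\{\theta,\theta'\}$ and small $h$, we conclude that $\operatorname{osc}_B\tau_h\ge ch$.

*Example 3.4 (An approximator satisfying the bracket condition):* The functions $w=\zeta(y)/\kappa$ and $s=\zeta(x)-w$ map $W$ diffeomorphically onto $\mathbb R^2$. In these coordinates $X_0=\partial_w$, and $\partial_s=x(1-x^2)\partial_x$.

Let $\beta$ be smooth and supported in $(0,1)$, with $\int\beta^2=1$. Let $\chi$ be smooth, compactly supported, and equal to $1$ on $[-2,2]$. Put

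$$f_1=\chi(s),\qquad f_2=s\chi(s),\qquad f_3=\sqrt{1+s^2}\,\chi(s),$$

$$\varrho_j=\sqrt{x(1-x^2)/\omega}\;\beta(w-j+1)f_j(s)\qquad(j=1,2,3).$$

The $\varrho_j$ have disjoint compact supports in $W$, and we extend them by zero. Define

$$v_1=\varrho_1+\varrho_2+\varrho_3,\quad v_2=x(\varrho_1+\varrho_2-\varrho_3),\quad v_3=\sqrt{2\mathcal E_0+M-v_1^2-v_2^2},$$

where $M>\max(v_1^2+v_2^2)$. Then $\mathcal E=\mathcal E_0+M/2$. Near each support we have $v_2=\pm xv_1$, so (7) gives $\mathscr A=\Gamma\,\partial_s$, where

$$\Gamma(s,w)=\beta(w)^2f_1^2+\beta(w-1)^2f_2^2-\beta(w-2)^2f_3^2 .$$

Since $f_1^2+f_2^2=f_3^2$, we have $\int\Gamma\,dw=0$. The field

$$\widetilde{\mathbf T}=-\Big(\int_{-\infty}^w\Gamma(s,w')\,dw'\Big)\partial_s$$

therefore has compact support in $W$. As $\mathscr S=-\partial_w$, its extension by zero is a smooth solution of (2) on all of $\mathbb R^2$.

On $W$, the dynamics (1) reads $\dot w=1$, $\dot s=h\Gamma$. Start at $w=0$ with $|s|\le1$ and $h$ small. At $w=1,2,3$, the coordinate $s$ takes the values

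$$s_1=s+h,\qquad s_2=\frac{s_1}{1-hs_1},\qquad s_3=\tan(\arctan s_2-h).$$

Expanding,

$$s_2=s+h(1+s^2)+h^2(2s+s^3)+O(h^3),\qquad s_3=s+h^2s+O(h^3).$$

We have $\sigma_h^-=\sigma_0^-$ on $\{w\le0\}$ and $\sigma_h^+=\sigma_0^+$ on $\{w\ge3\}$. At the starting point, therefore,

$$\tau_h=\tau_0+s-s_3=\tau_0-h^2s+O(h^3).$$

Taking for $B$ the two points $(s,w)=(0,0)$ and $(1,0)$, we obtain $\operatorname{osc}_B\tau_h\ge ch^2$.

*Proof of Theorem 2.2:* Let $m=2$, and use Example 3.3 for $k=1$ and Example 3.4 for $k=2$. Suppose that $\|\psi-\mathrm{id}\|_{C^1}\le\ell$ and

$$\operatorname{res}_h(\psi)\le\delta:=c_1h^k(h^k/\ell)^{1/(\kappa-1)},$$

where $0<c_1\le1$. Then $\delta\le\ell$, and $\delta\ge e^{-1/h}$ once $\ell_0$ is small in terms of $c_1$. Since $\tau_0$ is constant, (5) yields

$$ch^k\le\operatorname{osc}_B\tau_h\le C\ell^{1/\kappa}\delta^{1-1/\kappa}=Cc_1^{1-1/\kappa}h^k .$$

This is impossible for small $c_1$, which proves (3).

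For $m>2$, replace $v_3$ by $(v_3^2+1+2\kappa\sum_{i\ge3}\theta_i^2)^{1/2}$. By (7), this appends the equations $\dot\theta_i=-2\kappa\theta_i$ to (1). Assumption 2.1 and the ratio $\kappa$ are preserved, as is the bracket condition for $k=2$. Restricting $\mathbf T$ to the $(x,y)$-plane and keeping its first two components increases neither its norm nor its residual. The planar bound therefore applies. ■

### C. Robustness of the Obstruction

The lower bound does not depend on the product structure of (8). We give pairs $(V,V^*)$ the topology of convergence of $V^*$, and of $V$ with all derivatives on compact sets.

*Proposition 3.5:* Let $m=2$ and $K=[-2,2]^2$. Every neighborhood of the pair in Example 3.3 contains a nonempty open set of pairs for which (3) holds with $k=1$ and with the pair's own $\kappa_*$ in place of $\kappa$. The constants may depend on the pair.

*Proof:* Take disjoint closed segments $I_1,I_2\subset W\cap\{x=1/2\}$, with $I_1$ below $I_2$ and with midpoints $\theta_1,\theta_2$. The orbit of (8) through $\theta_i$ is a graph $x=g_i(y)$. Choose bump functions $\chi_i\ge0$, positive at $\theta_i$, whose supports lie in $W$ and miss the orbits through the other midpoint and the four endpoints. Put

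$$b=-\sum_i\chi_i\cdot(x-g_i(y)).$$

Multiplying $V-V^*$ by $\sqrt{1+\varepsilon b/\mathcal E_0}$ on the support of $b$ changes the loss to $\mathcal E_0+\varepsilon b$. We claim that, for small fixed $\varepsilon>0$, the new pair has two properties:

1. $\tau_0(\theta_i)$ is smaller than the values of $\tau_0$ at both endpoints of $I_i$;
2. $\max_{I_1}\dot\tau<\min_{I_2}\dot\tau$.

The first follows from Lemma 3.2, with parameter $\varepsilon$ and $Y=-\nabla b$. Indeed, $Y_1=\chi_i$ on the orbit through $\theta_i$, and $Y=0$ on the orbits through the endpoints. The second follows from (9) and continuity. By Lemma A.1(i), both properties persist on an open set of pairs. So do the transversality of $X_0$ to $I_1\cup I_2$ and the hypothesis of Proposition 3.1 near these segments.

Fix a pair in this open set. On $I_i$, the function $\tau_0$ has an interior minimizer $\bar\theta_i$. Since $\tau_0$ is constant on orbits, $\bar\theta_i$ is also a local minimizer in the plane. Choose closed discs $B_i$ around $\bar\theta_i$ such that $\tau_0\ge\tau_0(\bar\theta_i)$ on $B_i$ and $\max_{B_1}\dot\tau<\min_{B_2}\dot\tau$.

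For small $\ell$, we have $\psi(\bar\theta_1)\in B_1$ and $\hat\theta:=\psi^{-1}(\bar\theta_2)\in B_2$. The function $d=\tau_h-\tau_0\circ\psi$ then satisfies

$$d(\bar\theta_1)\le\tau_h(\bar\theta_1)-\tau_0(\bar\theta_1)=h\dot\tau(\bar\theta_1)+O(h^2),$$

$$d(\hat\theta)\ge\tau_h(\hat\theta)-\tau_0(\hat\theta)=h\dot\tau(\hat\theta)+O(h^2).$$

Thus $\operatorname{osc}_{B_1\cup B_2}d\ge ch$, and (5) gives the result as before. ■

Transformations far from the identity do not help either, if their distortion is bounded.

*Corollary 3.6:* In Examples 3.3 and 3.4, with $k=1$ and $k=2$ respectively, fix $M_0\ge1$. There is $c>0$ such that, for all small $h$, every $C^1$ diffeomorphism $\psi$ of $\mathbb R^2$ with $\|D\psi\|,\|D\psi^{-1}\|\le M_0$ satisfies $\operatorname{res}_h(\psi)\ge c\,h^{k\kappa/(\kappa-1)}$ on $K=[-2,2]^2$.

*Proof:* Otherwise there are $h_j\to0$ and such maps $\psi_j$ with residual at most $\delta_j=o(h_j^{k\kappa/(\kappa-1)})$. We may take $\delta_j\ge e^{-1/h_j}$. Since $X_h(0)=0$, we have $X_0(\psi_j(0))\to0$, so $\psi_j(0)$ is bounded.

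A subsequence converges locally uniformly to a homeomorphism $\psi_\infty$ that sends trajectories of (8) in $K$ to trajectories of (8). It fixes the unique source and sends $p^+$ to a sink. After composing with coordinate reflections, which preserve (8), we may assume that it fixes $p^+$. It then maps $W$ into $W$, and maps the two sets $\mathcal N$ in the proof of Proposition 3.1 into their respective basins. That proof now applies to $\psi_j$ with $\ell=1$. It gives $ch_j^k\le C\delta_j^{1-1/\kappa}=o(h_j^k)$, a contradiction. ■

## IV. Upper Bounds

We now work in any dimension under Assumption 2.1. Write $X=X_0$, cut off outside a neighborhood of $\mathcal D$ so that its flow $\phi_t$ is complete. The set $\mathcal D$ is forward invariant. For a field $u$ on $\mathcal D$, let $\partial_Xu$ be its forward derivative along the flow, and put

$$Lu=\partial_Xu-(DX)u .$$

Equation (2) reads $L\widetilde{\mathbf T}=-\mathscr A$, and in this form it makes sense for Hölder fields. We write $\|u\|_\alpha=\|u\|_0+[u]_\alpha$ for the norm of $C^\alpha=C^\alpha(\mathcal D,\mathbb R^m)$.

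*Proposition 4.1:* For $0<\alpha<1/\kappa$, there is a bounded linear operator $\mathcal G$ on $C^\alpha$ with $L\mathcal G=I$.

*Proof:* We first assign to each $\theta\in\mathcal D$ matrices $\Pi^\pm$ with $\Pi^++\Pi^-=I$, an integer $N\ge1$, and a neighborhood $U$.

If the backward orbit of $\theta$ leaves $\mathcal D$, take $\Pi^+=0$, and choose $N$ and $U$ with $\phi_{-N}(U)\cap\mathcal D=\emptyset$.

Otherwise $\theta\in W^s(p)\cap W^u(p')$ for critical points $p,p'$, and $\theta$ is interior to $\mathcal D$. By transversality, we can choose $\Pi^+$ and $\Pi^-$ with ranges in $T_\theta W^s(p)$ and $T_\theta W^u(p')$, respectively.

Suppose that $\Pi^+\neq0$, and let $\lambda\le\Lambda$ be the extreme positive eigenvalues of $\nabla^2\mathcal E(p)$. Solutions of the variational equation obey $\frac{d}{dt}|v|^2=-2v^\top\nabla^2\mathcal E(\phi_t\theta)v$. As $t\to\infty$, the Hessian tends to $\nabla^2\mathcal E(p)$, and $T_{\phi_t\theta}W^s(p)$ tends to its positive eigenspace. Hence, for every $\eta>0$ and all $t\ge0$,

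$$\|D\phi_t(\theta)\Pi^+\|\le C_{\theta,\eta}e^{-(\lambda-\eta)t},\qquad\|D\phi_t(\theta)^{-1}\|\le C_{\theta,\eta}e^{(\Lambda+\eta)t}.$$

The same argument applies to $\Pi^-$ in backward time. Since $\alpha\Lambda<\lambda$, we can choose $N$, and then $U\subset\operatorname{int}\mathcal D$, so that

$$\|D\phi_{\pm N}(z)\Pi^\pm\|\,\max\{1,\|D\phi_{\pm N}(z)^{-1}\|\}^\alpha\le\frac1{20N^2}\qquad(z\in U).\tag{10}$$

Take a finite subcover $U_j$ of $\mathcal D$. Choose smooth $\rho_j\ge0$, compactly supported in $U_j$, with $\sum_j\rho_j=1$ on $\mathcal D$. Write $(\phi_t)_*Y=(D\phi_t\,Y)\circ\phi_{-t}$, and define

$$QY=\sum_{j,\pm}\int_0^{\pm N_j}(\phi_t)_*(\rho_j\Pi_j^\pm Y)\,dt,\qquad RY=\sum_{j,\pm}(\phi_{\pm N_j})_*(\rho_j\Pi_j^\pm Y).$$

The fields $\rho_j\Pi_j^+Y$ are supported in the interior of $\mathcal D$ and are extended by zero. The terms with $t\le0$ use only values in $\mathcal D$, by forward invariance. Thus $Q$ and $R$ are bounded on $C^\alpha$.

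If $u=\int_0^a(\phi_t)_*Z\,dt$, then

$$u(\phi_s\theta)=D\phi_s(\theta)\int_{-s}^{a-s}\big((\phi_t)_*Z\big)(\theta)\,dt.$$

Differentiating at $s=0$ gives $Lu=Z-(\phi_a)_*Z$. Therefore $LQ=I-R$, and it remains to invert $I-R$.

The terms of $R$ that come from orbits leaving $\mathcal D$ vanish on $\mathcal D$. Index the others by $i=(j,\pm)$ and write

$$RY(\theta)=\sum_iM_i(\theta)Y(F_i\theta),\qquad F_i=\phi_{\mp N_j},$$

where the matrices $M_i$ are smooth. For a given sign and a given value of $N_j$, the factors $\rho_j(F_i\theta)$ sum to at most one. So (10) gives

$$\sum_i\|M_i(\theta)\|\max\{1,\|DF_i(\theta)\|\}^\alpha\le2\sum_{N\ge1}\frac1{20N^2}<\frac16 .$$

In particular, $\|RY\|_0\le\frac16\|Y\|_0$.

There is $r_0>0$ such that $|\theta-\theta'|\le r_0$ implies

$$|F_i\theta-F_i\theta'|\le\tfrac32\max\{1,\|DF_i(\theta)\|\}\,|\theta-\theta'|,$$

with both images in $\mathcal D$ whenever $M_i(\theta)$ or $M_i(\theta')$ is nonzero. For such pairs,

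$$|RY(\theta)-RY(\theta')|\le\tfrac14[Y]_\alpha|\theta-\theta'|^\alpha+C\|Y\|_0|\theta-\theta'| .$$

For more distant pairs we use the supremum bound. Altogether, $[RY]_\alpha\le\frac14[Y]_\alpha+C_0\|Y\|_0$ for some $C_0>0$. In the equivalent norm $[Y]_\alpha+6C_0\|Y\|_0$, the operator $R$ has norm at most $1/3$. We can thus take $\mathcal G=Q(I-R)^{-1}$. ■

The operator $\mathcal G$ is nonlocal, so its existence is consistent with the absence of a universal differential right inverse discussed in [9].

To pass from Hölder fields to smooth ones, we use a commutator estimate in the manner of [4]. Suppose that $u$ and $\partial_Xu$ belong to $C^\alpha$, for any $\alpha\in(0,1)$. Let $u_r=\eta_r*u$, where $\eta_r$ is a standard mollifier of radius $r$. On a fixed compact subset of $\operatorname{int}\mathcal D$, for small $r$,

$$\begin{gathered}|u_r-u|\le C\|u\|_\alpha r^\alpha,\qquad\|Du_r\|\le C\|u\|_\alpha r^{\alpha-1},\\ |(Du_r)X-\partial_Xu|\le C\big(\|u\|_\alpha+\|\partial_Xu\|_\alpha\big)r^\alpha .\end{gathered}\tag{11}$$

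The first two bounds are standard. For the third, integration by parts shows that $(Du_r)X-\eta_r*\partial_Xu$, evaluated at $\theta$, equals

$$\int\Big[\nabla\eta_r(\theta-z)\cdot\big(X(\theta)-X(z)\big)+\eta_r(\theta-z)\operatorname{div}X(z)\Big]\big(u(z)-u(\theta)\big)\,dz .$$

The expression in square brackets is supported in $|z-\theta|\le r$ and has bounded $L^1$ norm, so the integral is $O([u]_\alpha r^\alpha)$. Applying the first bound to $\partial_Xu$ completes the proof of (11).

Theorem 2.3 is a consequence of the following statement about general perturbations.

*Lemma 4.2:* Fix $0<\alpha<1/\kappa$, a compact set $K'\subset\operatorname{int}\mathcal D$, and a neighborhood $\mathcal U$ of $\mathcal D$. There is $C$ with the following property. If $\|Y\|_{C^2(\mathcal U)}\le\varepsilon$ and $0<C\varepsilon\le\ell\le1/2$, then some smooth diffeomorphism $\psi$ satisfies $\|\psi-\mathrm{id}\|_{C^1}\le\ell$ and

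$$\sup_{K'}|D\psi\,(X+Y)-X\circ\psi|\le C\varepsilon(\varepsilon/\ell)^{\alpha/(1-\alpha)} .$$

*Proof:* For small $u\in C^\alpha$, let

$$\mathcal F(u)=(X+Y)\circ(\mathrm{id}+u)-X-(DX)u .$$

Then $\|\mathcal F(0)\|_\alpha\le C\varepsilon$. With $u^t=tu+(1-t)u'$, we have

$$\mathcal F(u)-\mathcal F(u')=\int_0^1\big[DY\circ(\mathrm{id}+u^t)+DX\circ(\mathrm{id}+u^t)-DX\big]\,dt\;(u-u').$$

The integrand has $C^\alpha$ norm at most $C(\varepsilon+\|u^t\|_\alpha)$, because $X$ is smooth. For small $\varepsilon$, the map $\mathcal G\mathcal F$ is therefore a contraction of a ball of radius $C\varepsilon$ in $C^\alpha$. Its fixed point satisfies $Lu=\mathcal F(u)$, and hence

$$\partial_Xu=(X+Y)\circ(\mathrm{id}+u)-X,\qquad\|u\|_\alpha+\|\partial_Xu\|_\alpha\le C\varepsilon .$$

Let $\chi$ be a fixed cutoff, supported in $\operatorname{int}\mathcal D$ and equal to one near $K'$, and put $H=\mathrm{id}+\chi u_r$. By (11), we have $\|H-\mathrm{id}\|_{C^1}\le C_1\varepsilon r^{\alpha-1}$, and on a fixed neighborhood of $K'$,

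$$|(DH)X-(X+Y)\circ H|\le C\varepsilon r^\alpha .\tag{12}$$

Choose $r$ so that $C_1\varepsilon r^{\alpha-1}=\ell/2$. This $r$ is small when $\ell/\varepsilon$ is large. Then $\psi=H^{-1}$ satisfies $\|\psi-\mathrm{id}\|_{C^1}\le\ell$ and $|\psi-\mathrm{id}|\le C\varepsilon$. For $\theta\in K'$, evaluate (12) at $\psi(\theta)$ and multiply by $D\psi(\theta)$ to obtain the claim. ■

*Proof of Theorem 2.3:* Put $\alpha=q/(1+q)$, so that $\alpha<1/\kappa$. For $k=1$, apply Lemma 4.2 to $Y=h\mathscr A$.

For $k=2$, cut off $\widetilde{\mathbf T}$ outside a neighborhood of $\mathcal D$, and let $\psi_1=\mathrm{id}+h\widetilde{\mathbf T}$ be the transformation of [9]. Near $\mathcal D$, the field $Y_h=(\psi_1)_*X_h-X_0$ is smooth in $(\theta,h)$. It vanishes at $h=0$, as does its $h$-derivative $\mathscr A+L\widetilde{\mathbf T}$. Hence $\|Y_h\|_{C^2}\le Ch^2$.

Apply Lemma 4.2 to $Y_h$, with $\ell/4$ in place of $\ell$ and with $K'$ a compact neighborhood of $K$. When $\ell/h$ is large enough, $\|\psi\circ\psi_1-\mathrm{id}\|_{C^1}\le\ell$, and $\psi\circ\psi_1$ has the required residual. ■

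The two bounds also determine the worst-case Hölder threshold for (2).

*Corollary 4.3:* Under Assumption 2.1, equation (2) has a $C^\alpha$ solution on $\mathcal D$ for every $0<\alpha<1/\kappa$. In Example 3.3, with $K=[-2,2]^2$, it has none for any $\alpha>1/\kappa$.

*Proof:* The field $-\mathcal G\mathscr A$ proves the first claim. For the second, suppose that $u\in C^\alpha$ solves $Lu=-\mathscr A$, where we may assume $\alpha<1$. Then $\partial_Xu\in C^\alpha$. Let $\chi$ be a cutoff as above, with $K'=K$.

By (11), the field $\mathbf T=h\chi u_r$ has $C^1$ norm at most $\ell=Chr^{\alpha-1}$, and its residual is at most $Chr^\alpha+O_r(h^2)$. Insert this in (3), divide by $h$, and let $h\to0$. We obtain $r^\alpha\ge c\,r^{(1-\alpha)/(\kappa-1)}$ for all small $r$, which forces $\alpha\le1/\kappa$. ■

## V. Summary & Conclusion

For Morse–Smale losses, we determined the worst-case trade-off between the $C^1$ size of a transformation and the distance it leaves between TD(0) and the gradient flow of its reversible part. The obstruction is global. Irreversibility changes the transit times between critical points, and the ratio $\kappa$ limits how much of this change a transformation can absorb.

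Three restrictions should be kept in mind. The lower bounds concern the target flow $-\mathscr S$ used in [9], and do not exclude a better fit by a different potential or metric. They use a region containing both a minimum and a critical point of index two. Finally, the upper bound leaves open whether the endpoint exponent is attained.

## Appendix

The function (4) is the slowest Koopman eigenfunction, whose existence is well known [8], [6]. We include a proof because we need its dependence on parameters. We treat a sink and drop the superscripts. The case of a source follows by reversing time.

*Lemma A.1:* Let $X_h$ be a smooth planar family, and let $p$ be a sink of $X_0$ with eigenvalues $-\Lambda<-\lambda<0$. Let $\mathcal N$ be a compact subset of its basin. For small $|h|$, the following hold.

(i) The limit (4) exists near $\mathcal N$, is smooth in $(\theta,h)$, and satisfies $\Phi_h\circ\phi_t^h=e^{-\lambda_ht}\Phi_h$. It depends continuously, with all derivatives, on the family in the smooth topology.

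(ii) If $\theta,\theta'\in\mathcal N$ and $\Phi_h(\theta)=\Phi_h(\theta')$, then $|\phi_t^h\theta-\phi_t^h\theta'|\le Ce^{-\Lambda_ht}$ for all $t\ge0$.

*Proof:* A neighborhood of $\mathcal N$ enters any given ball around $p$ within a bounded time, uniformly for small $|h|$. It thus suffices to work near $p$. In affine coordinates $\xi$ depending smoothly on $h$, with $\xi_1=\nu_h^\top(\theta-p_h)$, the system is

$$\dot\xi=-\operatorname{diag}(\lambda_h,\Lambda_h)\,\xi+n_h(\xi),\qquad n_h(\xi)=O(|\xi|^2).$$

We may assume that $|\lambda_h-\lambda|\le\lambda/10$. On a small ball, $|\xi(t)|\le Ce^{-3\lambda t/4}$. The variational equation is then an integrable perturbation of the diagonal one, so its propagator from time $t'$ to time $t\ge t'$ is $O(e^{-\lambda_h(t-t')})$.

Each derivative of $\xi(t)$ with respect to $(\xi(0),h)$ solves this linear equation with a forcing. Every term of the forcing contains $\xi(t)$ or a derivative of lower order as a factor. By induction, all these derivatives are $O(e^{-3\lambda t/4})$. Consequently,

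$$\Phi_h=\xi_1(0)+\int_0^\infty e^{\lambda_ht}\,n_{h,1}(\xi(t))\,dt,$$

and each derivative of the integrand is bounded by a polynomial in $t$ times $e^{-2\lambda t/5}$. These bounds are locally uniform in the family, which gives smoothness and continuous dependence. The eigenfunction identity follows directly from (4). This proves (i).

Since $\Phi_h=\xi_1+O(|\xi|^2)$, the pair $(\Phi_h,\xi_2)$ is a coordinate system near $p_h$, uniformly in $h$. Two trajectories with equal initial values of $\Phi_h$ have the same first coordinate at all times. The difference $d$ of their second coordinates satisfies

$$\dot d=\big(-\Lambda_h+O(e^{-3\lambda t/4})\big)\,d .$$

Integrating gives (ii). ■
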